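# A Short Proof of the Regret Bound for Perturbation Based Exploration in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Direction-consistent perturbation explores a Markov decision process by moving the uncertain transition mass to one random state. Xu and Tewari (2019) stated a logarithmic, gap-dependent regret bound for this method in the unichain tabular setting. We give a short proof that considers together the $S$ policies the algorithm could play in an episode. Either all of them are optimal, or one of them uses an under-sampled state-action pair. The only tools are Kac's formula, Markov's inequality and one binomial tail bound. The printed statement needs two corrections, for reward fluctuations and for very long episodes, and we show that both are unavoidable. The rate we obtain is the stated one, in a slightly sharper form.

## 1 Introduction

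Randomized exploration in reinforcement learning (RL) plans in a single random model, whereas optimistic methods search a confidence set (Auer and Ortner, 2007). Its worst-case analyses usually show that the random model is optimistic often enough (Agrawal and Jia, 2017; Russo, 2019).

Xu and Tewari (2019) follow this route for an algorithm called PRL, and theirs is the only proof of its regret bound that we know. They first count the episodes in which the executed policy is poorly estimated. They then count those in which the optimal policy is poorly estimated, relating the two counts by a negative binomial tail bound. They also import a perturbation theorem for stationary distributions, a comparison lemma for average rewards, and both coordinatewise and $\ell_1$ confidence bounds.

Our main contribution is a proof with one count and one confidence event. We classify an episode *before* its direction is drawn. If all $S$ candidate policies are well estimated, then the candidate for the optimistic direction is the optimal policy. The optimal policy is therefore well estimated too, which forces every candidate to equal it. So the second count and the negative binomial comparison are not needed. Moreover, one identity gives both optimism and accuracy from a one-sided confidence event. It replaces the perturbation theorem, the comparison lemma and the $\ell_1$ bound.

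Several ingredients come from earlier work.

- The perturbation, and its optimism at a state of largest bias, are due to Agrawal and Jia (2017).
- Xu and Tewari observe that a well-estimated policy chosen under an optimistic draw is optimal.
- Our dichotomy is modeled on the explore-or-exploit lemma of Kearns and Singh (2002).
- Counting visits through passage times and Markov's inequality follows Auer and Ortner (2007).
- The perturbation identity, which we reprove, is classical (Schweitzer, 1968). For passage-time versions see Cho and Meyer (2001) and Hunter (2006).

## 2 Background on RL

**RL problem.** Let $M$ be a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions and unknown transition probabilities $P(\cdot\mid s,a)$. Rewards $r_t$ lie in $[0,1]$. Their means $r(s,a)$ are known, since PRL estimates only transitions. As in Xu and Tewari (2019), *unichain* means that every policy $\pi:\mathcal S\to\mathcal A$ induces an irreducible chain. Write $P_\pi$, $r_\pi$ and $d_\pi$ for its transition matrix, reward vector and stationary distribution. Its average reward is $\lambda(\pi)=d_\pi^\top r_\pi$. Let $\pi^*$ be optimal and $\lambda^*=\lambda(\pi^*)$.

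**Definition 2.1.** Let $T^\pi_{x,s}$ be the first positive time at which the chain of $\pi$, started at $x$, is at $s$. Set
$$T_M=\max_{\pi,x,s}\mathbb E T^\pi_{x,s},\qquad \kappa_M=\max_{\pi,\;x\ne s}\frac{\mathbb E T^\pi_{x,s}}{2\,\mathbb E T^\pi_{s,s}},\qquad D=\min\{2S\kappa_M,\,T_M\}.$$

**Definition 2.2.** The gap is $\epsilon_M=\lambda^*-\max_{\pi\ne\pi^*}\lambda(\pi)$. We take $\epsilon_M>0$, as the bound is otherwise vacuous.

Kac's formula for finite irreducible chains states that $\mathbb E T^\pi_{s,s}=1/d_\pi(s)$. Some state has $d_\pi(s)\le1/S$, so $T_M\ge S$. Some state has $d_\pi(s)\ge1/S$, so $2S\kappa_M\ge1$. In particular $D\ge1$.

The learner plays a policy $\pi_k$ in episode $k$. If $k(t)$ is the episode containing step $t$, the realized regret and the pseudo-regret are
$$R_T=\sum_{t=1}^T(\lambda^*-r_t),\qquad \bar R_T=\sum_{t=1}^T\big(\lambda^*-\lambda(\pi_{k(t)})\big).$$

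## 3 Algorithm

PRL has a confidence parameter $\rho\in(0,1)$ and an episode length $H$. Episode $k$ starts at step $t_k=(k-1)H+1$. Let $N_k(s,a)$ and $\hat P_k(\cdot\mid s,a)$ be the visit counts and empirical transitions before that step, and put
$$\ell_k=\log\frac{2SAt_k}{\rho},\qquad \delta_k=\min_{s,a}\sqrt{\frac{3S\ell_k}{N_k(s,a)}}.$$

**Algorithm 1** (episode $k$ of PRL; the pair $(s,a)$ is suppressed in steps 1 and 2).

1. Form the lower estimates and the remaining mass:
$$P_k^-(i)=\Big[\hat P_k(i)-\sqrt{3\hat P_k(i)\ell_k/N_k}-3\ell_k/N_k\Big]_+,\qquad m_k=1-\sum_iP_k^-(i)>0.$$
2. For a state $z$, let $\tilde M_k^z$ be the MDP with transitions
$$\tilde P_k^z=P_k^-+(m_k-\delta')\mathbf 1_z+\frac{\delta'}S\mathbf 1,\qquad \delta'=\delta_k.\tag{1}$$
3. Draw $z_k$ uniformly from $\mathcal S$ and play an optimal policy of $\tilde M_k^{z_k}$ for $H$ steps.

Here $\mathbf 1_z$ is the unit vector at $z$ and $\mathbf 1$ is the all-ones vector.

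The original description fails to define an MDP in two cases, which we complete as follows. For an unvisited pair, set $P_k^-=0$. For a row in which $\delta_k$ is too large for (1) to be a probability vector, use $\delta'=m_k$. Any other valid choice with $0<\delta'\le\delta_k$ works equally well in the proof.

Every row of (1) is positive at all states other than $z$. Hence each policy $\pi$ has a unique stationary distribution in $\tilde M_k^z$, and an average reward $\lambda_k^z(\pi)$. Let $\pi_k^z$ be the maximizer that the algorithm would choose. Ties may be broken in any way, with any randomness for this purpose drawn before $z_k$. We call the $S$ policies $\pi_k^z$ the *candidates* of episode $k$. The algorithm computes only $\pi_k=\pi_k^{z_k}$.

## 4 Main results

Let $K_T$ be the number of episodes with $t_k\le T$ and $\pi_k\ne\pi^*$. The argument of Xu and Tewari charges $H$ to each such episode and nothing to episodes shown to play $\pi^*$. Thus the quantity it controls is $HK_T$, and we bound the same quantity.

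**Theorem 4.1.** *Let $M$ be unichain and $H>2T_M$. From any initial state, with probability at least $1-\rho$, PRL satisfies for all $T>1$*
$$\bar R_T\le HK_T\le B_T:=\frac{2940\,AS^3T_MD^2}{\epsilon_M^2}\log\frac{2SAT}{\rho}+HS\Big(5SA+4\log\frac4\rho\Big).$$

Since $D\le2S\kappa_M$, this gives the rate of Xu and Tewari,
$$B_T=O\Big(\frac{AS^5T_M\kappa_M^2\log(SAT/\rho)}{\epsilon_M^2}\Big).\tag{2}$$
Indeed, the second term of $B_T$ does not depend on $T$, so (2) holds for every $H$ once $T$ is large. It holds for all $T>1$ when $H=O(S^3T_M\kappa_M^2/\epsilon_M^2)$, and in particular when $H=O(ST_M)$.

The bound carries over to the realized regret up to mean-zero noise.

**Corollary 4.2.** *There is a mean-zero martingale $(Z_T)$, with increments bounded by $1+D$ in absolute value, such that $R_T\le2HK_T+D+Z_T$ for all $T$. If $\rho=1/T$, then $\mathbb E R_T\le3B_T$.*

Xu and Tewari print (2) as a high-probability bound on $R_T$ itself, with no upper limit on $H$. That literal statement is false on both counts.

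**Proposition 4.3.** *Let $\rho=1/10$. There are two MDPs with $S=A=2$, $T_M=4$ and $\epsilon_M=1/4$ such that:*

*(a) in both, for $H=9$ and all large $T$, $\Pr(R_T\ge\sqrt T/4)\ge1/4$;*

*(b) for every $H$, in one of them, $\Pr(\bar R_H\ge H/4)\ge1/2$.*

These two statements are proved in Appendices A and B. The proof of the theorem does not use them.

### 4.1 Proof of Theorem 4.1

Let $\mathcal E$ be the event that $P_k^-(i\mid s,a)\le P(i\mid s,a)$ for all $k,s,a,i$. We show that on $\mathcal E$ a suboptimal episode must have an under-sampled candidate. We then count such episodes and bound $\Pr(\mathcal E^c)$.

**Accuracy and optimism of the average reward.**

**Lemma 4.4.** *On $\mathcal E$, for every episode $k$ and policy $\pi$:*

*(a) for every $z$, $\ |\lambda_k^z(\pi)-\lambda(\pi)|\le D\big(\max_sm_k(s,\pi(s))+\delta_k\big)$;*

*(b) for some $z$, $\ \lambda_k^z(\pi)\ge\lambda(\pi)-D\delta_k$.*

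*Proof.* Put $\tau(x,s)=\mathbb E T^\pi_{x,s}$ for $x\ne s$ and $\tau(s,s)=0$, and define
$$h(x)=-\sum_sd_\pi(s)\,r_\pi(s)\,\tau(x,s).$$
Since $d_\pi(s)\tau(x,s)\le2\kappa_M$ and $\tau\le T_M$, we have $-D\le h\le0$. Conditioning on the first step and using Kac's formula,
$$1+\sum_yP_\pi(x,y)\tau(y,s)=\mathbb E T^\pi_{x,s}=\tau(x,s)+\frac{\mathbf 1\{x=s\}}{d_\pi(s)}.$$
Multiplying by $d_\pi(s)r_\pi(s)$ and summing over $s$ gives $\lambda(\pi)\mathbf 1+h=r_\pi+P_\pi h$.

Let $\tilde P_\pi$ and $\tilde d$ be the transition matrix and stationary distribution of $\pi$ in $\tilde M_k^z$. Multiplying the last equation by $\tilde d^\top$ and using $\tilde d^\top h=\tilde d^\top\tilde P_\pi h$ yields
$$\lambda_k^z(\pi)-\lambda(\pi)=\tilde d^\top(\tilde P_\pi-P_\pi)h.$$
On $\mathcal E$, each row of $P$ equals $P_k^-+m_kq$ for a probability vector $q$ depending on the row. By (1), the corresponding entry of $(\tilde P_\pi-P_\pi)h$ is
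$$m_k\Big[h(z)-q^\top h\Big]+\delta'\Big[\tfrac1S\mathbf 1^\top h-h(z)\Big].$$
Both brackets lie in $[-D,D]$, which proves (a). If $z$ maximizes $h$, the first bracket is nonnegative in every row, which proves (b). ∎

**Episodes in which all candidates are known.** Fix $T$ and set
$$\eta=\frac{\epsilon_M}{7D}\le1,\qquad n=\frac{3S}{\eta^2}\log\frac{2SAT}\rho.$$
Call $\pi$ *known* in episode $k$ if $N_k(s,\pi(s))\ge n$ for all $s$.

**Lemma 4.5.** *On $\mathcal E$, if $t_k\le T$ and all candidates of episode $k$ are known, then they all equal $\pi^*$.*

*Proof.* For a pair with $N_k\ge n$, Cauchy–Schwarz gives
$$m_k\le\sqrt{3S\ell_k/N_k}+3S\ell_k/N_k\le\eta+\eta^2\le2\eta.$$
Such a pair exists, so $\delta_k\le\eta$. By Lemma 4.4(a), every known $\pi$ therefore satisfies
$$|\lambda_k^z(\pi)-\lambda(\pi)|\le\tfrac37\epsilon_M\quad\text{for all }z.\tag{3}$$
Each candidate $\pi_k^z$ is known and maximizes $\lambda_k^z$, so
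$$\lambda(\pi_k^z)\ge\lambda_k^z(\pi_k^z)-\tfrac37\epsilon_M\ge\lambda_k^z(\pi^*)-\tfrac37\epsilon_M.\tag{4}$$

For the direction given by Lemma 4.4(b) with $\pi=\pi^*$, the right side of (4) is at least $\lambda^*-\frac47\epsilon_M$. By the definition of the gap, that candidate is $\pi^*$. Hence $\pi^*$ is known.

Now (3) applies to $\pi^*$, so for *every* $z$ the right side of (4) is at least $\lambda^*-\frac67\epsilon_M$. Thus every candidate is $\pi^*$. ∎

**Regret due to an unknown candidate.** Let $b=\lfloor H/(2T_M)\rfloor$. Since $H>2T_M$, we have $b\ge1$ and $b\ge H/(4T_M)$. For an integer $j\ge1$, let $G_j$ be the number of episodes in the whole run in which some candidate uses a pair with $N_k(s,a)<jb$.

**Lemma 4.6.** *With probability at least $1-\rho/4$, for all $j\ge1$,*
$$G_j\le4S\big(SAj+j+\log(4/\rho)\big).$$

*Proof.* Fix $j$. Let $I_k$ indicate that episode $k$ is counted by $G_j$. It is determined by the history $\mathcal F_k$ just before $z_k$ is drawn. Let $X_k$ indicate that some pair with $N_k(s,a)<jb$ is played at least $b$ times in episode $k$. Each pair can account for at most $j$ such episodes, so $\sum_kX_k\le SAj$.

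Suppose $I_k=1$, and choose $z,s$ with $N_k(s,\pi_k^z(s))<jb$. This $z$ is drawn with probability $1/S$. The chain of $\pi_k^z$ needs on average at most $bT_M\le H/2$ transitions to visit $s$ a total of $b$ times. By Markov's inequality, it needs fewer than $H$ with probability at least $1/2$. Therefore $\Pr(X_k=1\mid\mathcal F_k)\ge I_k/(2S)$, and
$$\mathbb E[e^{-X_k}\mid\mathcal F_k]\le1-(1-e^{-1})\frac{I_k}{2S}\le e^{-I_k/(4S)}.$$

By iterated conditioning, $\mathbb E\exp\sum_{k\le K}\big(I_k/(4S)-X_k\big)\le1$ for every $K$. Using $\sum_kX_k\le SAj$ and letting $K\to\infty$ gives $\mathbb E e^{G_j/(4S)}\le e^{SAj}$. By Markov's inequality, the claim fails for this $j$ with probability at most $e^{-j}\rho/4$. These probabilities sum to less than $\rho/4$. ∎

**Failure of the lower estimates.** We use the Chernoff bound for a binomial variable $Y$ of mean $\mu$ (Janson et al., 2000, Theorem 2.1):
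$$\Pr(Y\ge\mu+v)\le\exp\Big(-\frac{v^2}{2(\mu+v/3)}\Big),\qquad v>0.$$

**Lemma 4.7.** $\Pr(\mathcal E^c)\le3\rho/4$.

*Proof.* We may generate the run by drawing in advance an i.i.d. sequence of next states for each pair. Fix $s,a,i$ and $N\ge1$. Let $p=P(i\mid s,a)$, let $\hat p$ be the frequency of $i$ among the first $N$ draws for $(s,a)$, and put $u_N=\log(2SA\max\{N,2S\}/\rho)$.

If $N_k(s,a)=N$, then $t_k>N$ and $k\ge2$, so also $t_k>H>2T_M\ge2S$. Hence $\ell_k\ge u_N$, and $P_k^-(i\mid s,a)>p$ implies
$$\hat p-p>\sqrt{3\hat p\,u_N/N}.$$
Let $x$ be the smallest possible value of $\hat p$ satisfying this inequality, if there is one. By the Chernoff bound, the inequality holds with probability at most
$$\Pr(\hat p\ge x)\le e^{-N(x-p)^2/(2x)}\le e^{-3u_N/2}.$$
Unvisited pairs cannot violate $\mathcal E$. Summing over $s,a,i,N$,
$$\Pr(\mathcal E^c)\le S^2A\Big(\frac\rho{2SA}\Big)^{3/2}\sum_{N\ge1}\max\{N,2S\}^{-3/2}\le S^2A\Big(\frac\rho{2SA}\Big)^{3/2}\frac3{\sqrt{2S}}\le\frac{3\rho}4.\qquad∎$$

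**Conclusion.** With probability at least $1-\rho$, both $\mathcal E$ and the event of Lemma 4.6 hold. Neither event depends on $T$. Given $T$, take $j=\lceil n/b\rceil$. Lemma 4.5 gives $K_T\le G_j$. Since $SA\ge4$ and $Hj\le4T_Mn+H$,
$$HK_T\le5S^2AHj+4SH\log\frac4\rho\le20S^2AT_Mn+HS\Big(5SA+4\log\frac4\rho\Big)=B_T.$$
Finally, $\bar R_T\le HK_T$ because average rewards lie in $[0,1]$. ∎

## 5 Discussion and open problems

The proof uses three properties of the perturbation. Every perturbed model is accurate on known policies, one model is nearly optimistic for $\pi^*$, and each model is drawn with probability $1/S$. Lemmas 4.5 and 4.6 apply to any finite family of models with the first two properties, with the smallest sampling probability in place of $1/S$. They do not directly cover continuous perturbations such as posterior sampling. Nor do they cover communicating MDPs, where a policy may never reach its under-sampled pairs.

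## A Proof of Corollary 4.2

Let $h$ be the function in the proof of Lemma 4.4 for $\pi=\pi^*$. Set
$$\xi_t=\mathbf 1\{\pi_{k(t)}=\pi^*\}\big(\lambda^*+h(s_t)-r_t-h(s_{t+1})\big),\qquad Z_T=\sum_{t\le T}\xi_t.$$
Then $|\xi_t|\le1+D$. Because $\lambda^*\mathbf 1+h=r_{\pi^*}+P_{\pi^*}h$, each $\xi_t$ has mean zero given the history up to the choice of the action at step $t$.

The steps in suboptimal episodes contribute at most $HK_T$ to $R_T$. The other steps form at most $K_T+1$ intervals. On each interval, $\lambda^*-r_t-\xi_t=h(s_{t+1})-h(s_t)$ telescopes to at most $D$. As $D\le H$,
$$R_T\le HK_T+(K_T+1)D+Z_T\le2HK_T+D+Z_T.$$
We always have $HK_T\le T+H$. For $\rho=1/T$, Theorem 4.1 therefore gives $\mathbb E R_T\le2B_T+2(T+H)/T+D\le3B_T$. ∎

## B Proof of Proposition 4.3

The reward is $1$ in state 1 and $0$ in state 2. From either state, one action leads to state 1 with probability $3/4$ and the other with probability $1/4$. The two MDPs differ by exchanging the actions. The four policies have average rewards $3/4,1/2,1/2,1/4$, so $\epsilon_M=1/4$. All transition probabilities are at least $1/4$, and the optimal policy has mean return time $4$ at state 2, so $T_M=4$. For these MDPs and $\rho=1/10$, the right side of (2) is $O(\log T)$.

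(a) Each reward after the first is Bernoulli with conditional mean at most $3/4$. Hence $\sum_{t\le T}r_t$ is stochastically dominated by $1+\mathrm{Bin}(T-1,3/4)$. By the central limit theorem,
$$\liminf_{T\to\infty}\Pr(R_T\ge\sqrt T/4)\ge1-\Phi(1/\sqrt3)>1/4,$$
where $\Phi$ is the standard normal distribution function.

(b) The first policy is chosen without data, so it has the same law in both MDPs. Their optimal policies differ. In one of them, therefore, $\pi_1\ne\pi^*$ with probability at least $1/2$, and on that event $\bar R_H\ge H/4$. ∎
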